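# On the hardness of AUC ranking representability for three classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A one-versus-one ensemble is AUC ranking representable if a single ranking of the data, without ties, reproduces all its pairwise AUCs. For three classes, Waegeman and De Baets reduced this property to an integer quadratic program and proposed a closed-form solution. We show that their expression is incorrect and cannot be repaired. When class sizes and pair counts are written in binary, three-class representability is NP-complete, even if two classes have size $n$ and the third differs from $n$ by at most $n^{2/3+\varepsilon}$. Without any complexity assumption, no fixed expression built from rational arithmetic, rounding and case distinctions decides representability, even for three classes of equal size. We also determine how accurately such expressions can solve the program. The conjunctor of dice transitivity errs by at most $3/n$, with $n$ the smallest class size. Every such expression errs by at least $\kappa/n$ on infinitely many nearly balanced instances, where $\kappa>0$ depends on the expression and on the permitted imbalance.

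*Keywords:* Pairwise bipartite ranking; AUC transitivity; Dice transitivity; NP-completeness; Subword counts

## 1. Introduction

A one-versus-one classifier fits a separate ranking function to each pair of classes, whereas an ordinal regression model uses one ranking function for all classes. Waegeman and De Baets [12,13] asked when the first model can be replaced by the second without changing any pairwise area under the ROC curve (AUC). On a finite sample, they called this property AUC ranking representability.

For three classes the answer is governed by a function $C_{123}(a,b)$. This is the smallest AUC between classes 1 and 3 that is compatible with the AUCs $\widehat A_{12}=a$ and $\widehat A_{23}=b$. It depends on the class sizes and is the value of an integer quadratic program. In [13] a closed form for this value is stated (Corollary 6.1). It is also claimed that the value tends to $ab$ in large samples whenever $a+b>1$ (proof of Proposition 5.2).

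Consider, however, the following ranking of nine objects.

| position | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|
| class | 1 | 2 | 2 | 2 | 3 | 1 | 1 | 2 | 2 |

Its pairwise AUCs are
$$\widehat A_{12}=3/5,\qquad \widehat A_{23}=3/5,\qquad \widehat A_{13}=1/3 .$$
The closed form of [13] requires $\widehat A_{13}\ge 2/3$ here. Replacing each object by many copies leaves the AUCs unchanged, so the claimed limit $9/25$ is too large as well.

The limit is easy to correct. Trybuła [11] characterized the winning probabilities of three independent random variables, and his condition is dice transitivity [2]. It reappears in random utility theory [10] and has been applied to AUCs [1]. Since that condition is elementary, one expects a suitably rounded version of it to settle the finite case. We show that this expectation is wrong.

1. With binary input, three-class representability is NP-complete, even for nearly equal class sizes (Proposition 5.3). For sizes close to $n$, it is also NP-hard to approximate $C_{123}$ within $n^{-6/5-\varepsilon}$ (Proposition 5.4).
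2. Unconditionally, no fixed expression in rational arithmetic, rounding and case distinctions computes $C_{123}$, even for equal class sizes (Proposition 6.3).
3. For nearly equal sizes, the optimal order of the worst-case error of such an expression is $1/n$. Dice transitivity attains this order (Propositions 3.2 and 6.4).

The closest earlier work concerns words, since a ranking is a word over the class labels and its AUCs count scattered subwords of length two. Lejeune, Rigo and Rosenfeld [5] constructed ternary words with arbitrarily many runs that are determined by these counts. Lohrey and Thumm [6] proved that realizability of such counts, given in binary, belongs to NP. Over two letters realizability is trivial, but Fazekas, Huang and Mercaş [4] showed that it becomes at least as hard as factoring when the subword $abab$ is forbidden. Their restriction makes one count a product of two run lengths. We use products of run lengths too, but force the required shape through the three counts alone. We know of no earlier hardness result for three letters. The hardness of general integer quadratic programming, mentioned in [13], says nothing about this five-parameter family.

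Section 2 fixes the notation and Section 3 treats the limit. Section 4 contains the main construction. Its consequences for algorithms and for closed forms follow in Sections 5 and 6, and Section 7 discusses their scope.

## 2. AUC ranking representability

As in the graph-theoretic formulation of [13], rankings have no ties. A ranking of a sample with positive class sizes $\mathbf n=(n_1,n_2,n_3)$ is then described by a word with $n_k$ letters $k$. Let $N_{kl}$ be the number of pairs in which a letter $k$ precedes a letter $l$, so that $\widehat A_{kl}=N_{kl}/(n_kn_l)$. A letter 1 or 3 lies in *gap* $v$ if exactly $v$ letters 2 precede it. We write $k^x$ for a run of $x$ letters $k$.

**Definition 2.1.** A *profile* is an integer tuple $(\mathbf n;\alpha,\beta,\gamma)$ with $0\le\alpha\le n_1n_2$, $0\le\beta\le n_2n_3$ and $0\le\gamma\le n_1n_3$. It is *representable* if some word with class sizes $\mathbf n$ has $(N_{12},N_{23},N_{13})=(\alpha,\beta,\gamma)$.

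Every profile arises from three separate bipartite rankings. Moreover, every pair $(\alpha,\beta)$ arises from a single word, since the letters 1 and 3 can be distributed over the gaps independently.

**Definition 2.2.** Let $\mu(\mathbf n;\alpha,\beta)$ and $M(\mathbf n;\alpha,\beta)$ be the minimum and maximum of $N_{13}$ over the words with $N_{12}=\alpha$ and $N_{23}=\beta$. For $a=\alpha/(n_1n_2)$ and $b=\beta/(n_2n_3)$, put
$$C_{123}(a,b)=\frac{\mu(\mathbf n;\alpha,\beta)}{n_1n_3}.$$

This is the function of [13, Definition 4.8]. Indeed, let $a_i^*$ count the letters 1 before the $i$th letter 2, with $a_0^*=0$, and let $b_i^*$ count the letters 3 after it. For fixed gaps, $N_{13}$ is smallest when the letters 3 come first in each gap. It then equals $\sum_i(a_i^*-a_{i-1}^*)b_i^*$, the objective of their program.

Reversing words gives
$$C_{123}\Big(1-\frac{\alpha}{n_1n_2},\,1-\frac{\beta}{n_2n_3}\Big)=1-\frac{M(\mathbf n;\alpha,\beta)}{n_1n_3},\tag{1}$$
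so we may work with $M$. The first two properties below go back to [12,13], and the third is contained in [6, Proposition 5.4]. We include short proofs.

**Proposition 2.3.**

1. *A profile is representable if and only if $\mu\le\gamma\le M$.*
2. *Both $\mu$ and $M$ are nondecreasing in $\alpha$ and $\beta$.*
3. *Representability of profiles written in binary belongs to NP.*

**Proof.**

**Property 1.** Two gap assignments with the same $(\alpha,\beta)$ are connected by steps that move one letter up a gap and another copy of that letter down a gap. If the former is last in its gap and the latter is first in its gap, both need only cross a letter 2, so $N_{13}$ is unchanged. Reordering within gaps can be done by adjacent swaps, each changing $N_{13}$ by at most one. Hence no value between $\mu$ and $M$ is skipped.

**Property 2.** If $N_{12}<n_1n_2$, the word has a factor $2\,3^k\,1$ with $k\ge0$. Replacing it by $1\,2\,3^k$ raises $N_{12}$ by one, preserves $N_{23}$ and does not lower $N_{13}$. The replacement of $3\,1^k\,2$ by $1^k\,2\,3$ does the same for $N_{23}$. This proves the claim for $M$, and (1) gives it for $\mu$.

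**Property 3.** We use the pigeonhole argument of [3]. Take a representing word of length $N$ with the fewest runs, and suppose that letter $k$ has $t$ runs. To each such run assign a vector whose $k$th coordinate is 1 and whose $l$th coordinate, for $l\ne k$, counts the letters $l$ after the run.

If $2^t>(N^2+1)^3$, two different sets of these runs have the same vector sum. After removing their intersection they are disjoint, of equal cardinality and nonempty. Shortening all runs in one set and lengthening all runs in the other by the same amount preserves the profile. We can do so until a run vanishes, which contradicts minimality. Thus there are $O(\log N)$ runs, and their letters and lengths form a certificate. □

## 3. Transitivity in the limit

We use the necessary part of Trybuła's theorem [11]; see also [2]. If $X_1,X_2,X_3$ are independent and almost surely distinct, then $a=\Pr(X_1<X_2)$, $b=\Pr(X_2<X_3)$ and $c=\Pr(X_3<X_1)$ satisfy
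$$\min(a+bc,\ b+ca,\ c+ab)\le1.\tag{2}$$

**Definition 3.1.** The *conjunctor of dice transitivity* is
$$C_{\mathbf D}(a,b)=\begin{cases}0,&\text{if }a+b\le1,\\[2pt] \min\Big(ab,\ \dfrac{a+b-1}{\max(a,b)}\Big),&\text{if }a+b>1.\end{cases}$$

Rounding the extremal distributions for (2) gives the following estimate.

**Proposition 3.2.** *For all class sizes and all $(a,b)$ in the domain of $C_{123}$,*
$$0\le C_{123}(a,b)-C_{\mathbf D}(a,b)\le \frac{3}{\min(n_1,n_2,n_3)}.$$

**Proof.** The lower bound is (2), applied to the positions of three independent, uniformly chosen letters, one from each class.

For the upper bound, Proposition 2.3(2) allows us to use any word with $\widehat A_{12}\ge a$ and $\widehat A_{23}\ge b$. We construct such words for arbitrary real $a,b\in[0,1]$. Increasing $a$ to $1-b$ if necessary, assume $a+b\ge1$. Reversing the word and exchanging the letters 1 and 3 interchanges $a$ and $b$, so assume also $b\ge a$.

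The word $3^{n_3-z}\,1^y\,2^{n_2}\,3^z\,1^{n_1-y}$, with $y=\lceil an_1\rceil$ and $z=\lceil bn_3\rceil$, qualifies. It has $\widehat A_{13}\le ab+1/n_1+1/n_3$.

Next put $x=\lceil bn_2\rceil$, $\xi=x/n_2$ and $y=\lceil n_1(1-(1-a)/\xi)\rceil$. The word $1^y\,2^x\,3^{n_3}\,1^{n_1-y}\,2^{n_2-x}$ has $\widehat A_{12}=1-\xi(1-y/n_1)\ge a$ and $\widehat A_{23}=\xi\ge b$. Since $1-a\le b$ and $\xi\ge1/2$,
$$\widehat A_{13}=\frac y{n_1}\le 1-\frac{1-a}{b}+\frac2{n_2}+\frac1{n_1}.$$
The better of the two words proves the claim. □

## 4. AUC transitivity and multiplication tables

We now isolate instances on which computing $M$ amounts to finding the largest entry of a multiplication table below a given bound.

**Definition 4.1.** A tuple $(p,q,m,d,n_3,\beta)$ of positive integers is *admissible* if
$$\gcd(p,q)=1,\quad p\le q\le2p,\quad p\mid m,\quad m\ge1000\,p\,d^2,\quad n_3(m-d)\le\beta\le n_3m .$$
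For such a tuple we put
$$\lambda=q/p,\qquad \mathbf n=(\lambda m,\,2m,\,n_3),\qquad \alpha=\lambda m^2,\qquad K=\min\Big(\frac m2,\frac{n_3}{4p}\Big),$$
$$\Pi=\max\{xz:\ x,z\in\mathbb Z,\ p\mid x,\ 0\le x\le m,\ 0\le z\le n_3,\ xz\le\beta\}.$$

**Proposition 4.2.** *For every admissible tuple, $\mu(\mathbf n;\alpha,\beta)=0$ and*
$$\lambda\Pi\ \le\ M(\mathbf n;\alpha,\beta)\ \le\ \max(\lambda\Pi,\ \lambda\beta-K).$$

**Proof.** Place all letters 1 in gap $m$. Since $\beta\le n_3m$, all letters 3 can be placed before them with $N_{23}=\beta$. Hence $\mu=0$.

For $(x,z)$ attaining $\Pi$, the word
$$3^{n_3-z}\;2^{x}\;1^{\lambda x}\;3^{z}\;2^{2m-x}\;1^{\lambda(m-x)}$$
has $N_{12}=\lambda x(2m-x)\le\alpha$, $N_{23}=xz\le\beta$ and $N_{13}=\lambda xz$. Monotonicity gives $M\ge\lambda\Pi$.

For the upper bound, take any word with $N_{12}=\alpha$ and $N_{23}=\beta$. For $0\le v\le2m$, let $F(v)$ be the number of letters 1 in gaps $0,\dots,v$. Let $v_1,\dots,v_{n_3}$ be the gaps of the letters 3. Then $F$ is nondecreasing, and
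$$\sum_{v=0}^{2m-1}F(v)=\lambda m^2,\qquad \sum_l v_l=\beta,\qquad N_{13}\le\sum_lF(v_l).\tag{3}$$
Define
$$\delta(v)=\lambda v-F(v)\in\tfrac1p\mathbb Z,\qquad L=\sum_l\delta(v_l).$$
By (3), $N_{13}\le\lambda\beta-L$. We may therefore assume $L<K$, and we must show $N_{13}\le\lambda\Pi$.

From $F\le\lambda m$ we get
$$\delta(v)\ge\lambda(v-m).\tag{4}$$
Write $S(v)=\sum_{u<v}F(u)$. Monotonicity of $F$ gives $S(v)+(2m-v)F(v)\le\lambda m^2$, that is,
$$0\le S(v)\le\lambda(m-v)^2+(2m-v)\,\delta(v).\tag{5}$$
In particular,
$$\delta(m-e)\ge-\frac{\lambda e^2}{m+e}\ge-\frac{\lambda e}2\qquad(0\le e\le m).\tag{6}$$

**Step 1. The letters 3 concentrate near gap $m$.** By (4) and (6), every $v$ satisfies
$$\delta(v)+\tfrac34\lambda(m-v)\ge\tfrac14\lambda|m-v|.$$
Summing over the $v_l$ and using $L<n_3/4$ and $\lambda\ge1$, we obtain
$$\sum_l|m-v_l|\le\frac{4L}\lambda+3(n_3m-\beta)\le4dn_3.\tag{7}$$
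Call a gap $v$ *central* if $|m-v|\le8d$. By (7), at least half of the $v_l$ are central.

**Step 2. Some central gap $x$ has $\delta(x)=0$.** For $0\le e\le16d$, inequality (6) gives $\delta(m-e)\ge-512d^2/m>-1/p$. As $\delta$ takes values in $\frac1p\mathbb Z$, this and (4) show that
$$\delta(v)\ge0\qquad\text{for all }v\ge m-16d.$$
Let $x$ minimize $\delta$ over the central gaps, and suppose that $\delta(x)\ge1/p$. By (5),
$$S(x)\le128d^2+2m\,\delta(x)\le3m\,\delta(x).$$

Consider a gap $v=m-e$ with $\eta=-\delta(v)>0$. Then $e>16d$, so $x-v\ge e/2$. By (6), $\lambda\ge\eta(m+e)/e^2$, and hence
$$F(v)=\lambda(m-e)+\eta\ge\eta\,m^2/e^2.$$
It follows that $S(x)\ge(x-v)F(v)\ge\eta m^2/(2e)$. Therefore $\eta\le6e\,\delta(x)/m$.

The central $v_l$ contribute at least $n_3\delta(x)/2$ to $L$. By (7), the negative terms of $L$ have total absolute value at most $24dn_3\delta(x)/m$. Thus
$$L\ge n_3\,\delta(x)\Big(\frac12-\frac{24d}m\Big)\ge\frac{n_3}{4p}\ge K,$$
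a contradiction. So $\delta(x)=0$. By (4) we have $x\le m$, and $p\mid x$ because $\lambda x=F(x)$ is an integer.

**Step 3. The bound in (3) is a product.** Put $\sigma=\lambda(m-x)^2\le128d^2$. The first identity in (3) can be written as
$$\sum_{v<x}F(v)+\sum_{x\le v<2m}\big(F(v)-\lambda x\big)=\sigma .$$
Each sum consists of nondecreasing nonnegative integers. This yields the following table, in which the last row uses (4).

| range of $v$ | $F(v)$ | $\delta(v)$ |
|---|---|---|
| $v<x-\sigma$ | $0$ | $\lambda v\ge0$ |
| $x-\sigma\le v<x$ | $\le\sigma$ | $\ge x-2\sigma\ge m/2$ |
| $x\le v<2m-\sigma$ | $\lambda x$ | $\lambda(v-x)\ge0$ |
| $2m-\sigma\le v\le2m$ | $\le\lambda m$ | $\ge m-\sigma\ge m/2$ |

Thus $\delta\ge0$ everywhere. Since $L<m/2$, every $v_l$ lies in the first or third range. Let $z$ of them lie in the third. Then $\sum_lF(v_l)=\lambda xz$, and $\lambda(\beta-xz)=L\ge0$. Hence $xz\le\Pi$ and $N_{13}\le\lambda\Pi$. □

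## 5. Computational complexity

Manders and Adleman [7] proved that the following problem is NP-complete. Given natural numbers $s,t,c$ in binary, with $t\ge1$, decide whether some integer $i$ satisfies
$$i^2\equiv s\pmod t,\qquad 0\le i\le c.\tag{8}$$
We may assume $0\le s<t$ and $c\le t$.

It is folklore that variants of factoring become NP-hard when the product need only fall in an interval. We need such a statement near a corner of the multiplication table, and obtain it directly from (8).

Choose coprime $p,q$ with $p\le q\le2p$, and an even integer $P\ge2000\,p\,t^2$. Define
$$W=2pP^2,\qquad k_0=WtP,\qquad z_0=2pk_0+Wt,$$
$$n_3=z_0+pP(2c+1),\qquad B=k_0z_0-Ws+W/2.$$

**Proposition 5.1.** *Consider the integer pairs $(k,z)$ with $0\le k\le k_0$ and $0\le z\le n_3$. If (8) is solvable, some pair has $0\le B-kz\le3W/4$. Otherwise, no pair has $0\le B-kz<5W/4$.*

**Proof.** Write $k=k_0-e$ and $z=z_0+f$, and substitute
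$$e=Pi-j,\qquad f=2pe+i.$$
This is a bijection between integer pairs $(i,j)$ and $(e,f)$, with inverse $i=f-2pe$, $j=Pi-e$. Expanding gives
$$kz=k_0z_0+Wtj-ef\tag{9}$$
and $ef=Wi^2+\rho$, where $\rho=Pi^2-4pPij+2pj^2-ij$. Consequently,
$$B-kz=W\big(i^2-s-tj+\tfrac12\big)+\rho.\tag{10}$$
Moreover,
$$|\rho|\le19pPt^2\le W/4\qquad\text{if }0\le i\le t\text{ and }0\le j\le2t.\tag{11}$$

Suppose first that $i$ solves (8), and put $j=(i^2-s)/t$. Then $0\le j\le i$. Hence $0\le e\le Pc\le k_0$ and $0\le f\le2pPc+c\le n_3-z_0$, so $(k,z)$ is in range. By (10) and (11), $W/4\le B-kz\le3W/4$.

Conversely, suppose that a pair in range has $0\le B-kz<5W/4$. Since $0\le s\le t-1$,
$$k_0z_0-Wt<kz\le k_0z_0+W/2.\tag{12}$$
From $k_0z\ge kz>k_0(z_0-1)$ we get $f\ge0$. From $kn_3\ge kz$ and (12) we get
$$en_3<k_0\,pP(2c+1)+Wt.$$
As $n_3\ge2pk_0$, this implies $e<P(c+\frac12)+1$. Since $P$ is even, we conclude that
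$$0\le e\le P(c+\tfrac12),\qquad 0\le f\le2pP(c+\tfrac12),\qquad 0\le ef\le W(c+\tfrac12)^2 .$$
Now (9) and (12) give $-t<tj\le t^2+t+\frac34$, so $0\le j\le t+1\le2t$. The integer $i=(e+j)/P$ therefore satisfies $0\le i\le c$, and (11) applies.

By (10), $i^2-s-tj\ge1$ would give $B-kz\ge5W/4$, while $i^2-s-tj\le-1$ would give $B-kz<0$. Hence $i^2=s+tj$, and $i$ solves (8). □

To obtain a profile, put
$$m=pk_0=2p^2tP^3,\qquad d=2pPt,\qquad\beta=pB,\qquad\gamma=q(B-W).$$

**Corollary 5.2.** *The tuple $(p,q,m,d,n_3,\beta)$ is admissible. If (8) is solvable, then $M\ge\gamma+qW/4$. Otherwise, $M\le\gamma-qW/4$. In particular, $(\mathbf n;\alpha,\beta,\gamma)$ is representable if and only if (8) is solvable.*

**Proof.** The inequality $m\ge1000pd^2$ is equivalent to $P\ge2000pt$. Further,
$$n_3m-\beta=m\,pP(2c+1)+pW(s-\tfrac12),$$
and the last term has absolute value at most $m$. So $0\le n_3m-\beta\le4pPtm\le n_3d$, because $n_3\ge2m$. This proves admissibility.

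Writing $x=pk$, we see that $\lambda\Pi$ is $q$ times the largest product $kz\le B$ in the range of Proposition 5.1. Also $\lambda\beta=qB$ and $K\ge k_0/2\ge5qW/4$. Propositions 4.2 and 5.1 now give both bounds on $M$. Finally, $\mu=0\le\gamma\le\lambda\beta\le n_1n_3$, so Proposition 2.3(1) gives the last assertion. □

**Proposition 5.3.** *Fix $\varepsilon>0$. Deciding whether a three-class profile written in binary is representable is NP-complete. It remains NP-hard on profiles with*
$$n_1=n_2=n\le n_3\le n+n^{2/3+\varepsilon}.$$

**Proof.** Membership in NP is Proposition 2.3(3). Fix an integer $h\ge1/\varepsilon$, and apply Corollary 5.2 with $p=1$, $q=2$ and $P=2000t^2(4t)^h$. All numbers are computable in polynomial time. We have $n_1=n_2=n=4tP^3$, and
$$0\le n_3-n=2tP^2+P(2c+1)\le4tP^2=(4t)^{1/3}n^{2/3}\le n^{2/3+\varepsilon}.\qquad\square$$

Larger values of $p$ give a wider gap relative to the class sizes.

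**Proposition 5.4.** *Fix $\varepsilon>0$. With binary input, it is NP-hard to approximate $C_{123}(a,b)$ within additive error $n^{-6/5-\varepsilon}$, where $n=n_2$. This holds even if all class sizes lie in $[(1-\varepsilon)n,(1+\varepsilon)n]$.*

**Proof.** Fix an integer $h\ge1/\varepsilon$. Take $p=(256t^2)^h$, $q=2p-1$ and $P=2000pt^2$. Then $n=4p^2tP^3$, and
$$n_1=\Big(1-\frac1{2p}\Big)n,\qquad n\le n_3\le n+2Wt=\Big(1+\frac1{pP}\Big)n.$$
So the sizes are as required, and $n_1n_3\le n^2$. Moreover,
$$\frac{(p^2P^2)^5}{n^4}=\frac1{256\cdot2000^2\,t^8}\ge\frac1{(64t^2)^5}.$$
Since $n^\varepsilon\ge p^\varepsilon\ge256t^2$, it follows that
$$\frac{qW}{4n_1n_3}\ge\frac{p^2P^2}{2n^2}\ge\frac{n^{-6/5}}{128t^2}>n^{-6/5-\varepsilon}.$$
By (1), an approximation of the stated accuracy distinguishes the two cases of Corollary 5.2. □

## 6. Closed-form expressions

Unless P = NP, Proposition 5.3 excludes every formula for $C_{123}$ that can be evaluated in polynomial time. For formulas of the kind proposed in [13], no assumption is needed.

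**Definition 6.1.** A *closed form* is a finite expression built from variables and rational constants by $+,-,\times,/$ and $\lfloor\cdot\rfloor$, with the convention $x/0=0$.

The indicator of $x<0$ equals $-\lfloor x/(1+x^2)\rfloor$. Closed forms therefore include comparisons, finite case distinctions, minima, maxima, ceilings and remainders. Both $C_{\mathbf D}$ and the expression in [13, Corollary 6.1] are closed forms.

The next statement removes rounding by restricting to highly divisible arguments. It is a variant of the technique of Mansour, Schieber and Tiwari [8,9], who also used perfect squares as a hard predicate.

**Proposition 6.2.** *Let $\Phi(\mathbf y,m)$ be a closed form, where $\mathbf y$ is a possibly empty tuple of integer variables.*

1. *For each $\mathbf y$ there is a positive integer $m_0$ such that $\Phi(\mathbf y,m)$ agrees with a rational function of $m$ on the positive multiples of $m_0$. Its numerator and denominator have degrees bounded independently of $\mathbf y$, and their coefficients are closed forms in $\mathbf y$.*
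2. *Some closed form in $\mathbf y$ equals $\lim_{h\to\infty}\Phi(\mathbf y,h!)$ whenever this limit is finite.*

**Proof.** For polynomials of bounded degree, the degree, leading coefficient, quotient and remainder can all be found by finitely many field operations and case distinctions on the coefficients. These operations thus preserve closed forms in $\mathbf y$.

We prove the first claim by induction on $\Phi$. Variables, constants, sums, differences and products are immediate. For a quotient, distinguish whether the rational function in the denominator vanishes identically. If it does not, replace $m_0$ by a multiple exceeding all its real zeros.

For a floor, write its argument as $c_0+U(m)+R(m)$. Here $U$ is a polynomial with rational coefficients and no constant term, and $R$ is a rational function tending to zero. After replacing $m_0$ by a suitable multiple, $U(m)$ is an integer. Moreover, $\lfloor c_0+R(m)\rfloor$ then equals $\lceil c_0\rceil-1$ if $R$ is eventually negative, and $\lfloor c_0\rfloor$ otherwise. The eventual sign of $R$ is read from leading coefficients. This completes the induction.

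For the second claim, $m_0$ divides $h!$ for all large $h$. A finite limit of a rational function is determined by the degrees and leading coefficients of its numerator and denominator. □

**Proposition 6.3.** *Among profiles with $n_1=n_2=n_3$, no closed form vanishes exactly on the representable ones. Consequently, no closed form in $(n,a,b)$ equals $C_{123}(a,b)$ for all equal class sizes $n$.*

**Proof.** For a positive integer $y$, take
$$p=1,\quad q=2,\quad d=2y,\quad m=4000y^2,\quad n_3=2m,\quad\beta=2\big((m-y)^2-y\big).$$
Since $n_3m-\beta=4my-2y^2+2y\in[0,n_3d]$, this tuple is admissible. All three classes have size $2m$. By Propositions 2.3(1) and 4.2, the profile with $\gamma=2\beta$ is representable if and only if $\Pi=\beta$. We show that this happens exactly when $y$ is a square.

If $y=i^2$ with $i\ge1$, then $x=m-y+i$ and $z=2(m-y-i)$ are in range and have product $\beta$. Conversely, let $xz=\beta$ with $0\le x\le m$ and $0\le z\le2m$. Then $x\ge\beta/n_3\ge m-2y$, so $i=x-(m-y)$ satisfies $|i|\le y$. As $x$ divides $\beta$, it divides $2(i^2-y)$. This number has absolute value at most $2y^2<x$, so $y=i^2$.

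A closed form deciding representability would thus give a closed form in $y$ that vanishes exactly on the squares. By Proposition 6.2(1), it agrees with a rational function on the positive multiples of some integer. These multiples include infinitely many squares, so the rational function is zero. They also include nonsquares, a contradiction.

The last assertion follows from (1) and Proposition 2.3(1). □

We finally show that the error in Proposition 3.2 has the optimal order. We use the theorem of [8] that no finite computation tree with operations $+,-,\times,/,\bmod$ and comparisons decides coprimality of all pairs of positive integers. In particular, no closed form does.

**Proposition 6.4.** *For every closed form $\Phi(\mathbf n,a,b)$ and every $\varepsilon>0$, there is $\kappa>0$ such that*
$$|\Phi(\mathbf n,a,b)-C_{123}(a,b)|\ge\kappa/n$$
*for infinitely many instances with $n_1=n_2=n\le n_3\le(1+\varepsilon)n$.*

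**Proof.** Suppose not. By (1), there is then a closed form $\Psi(\mathbf n;\alpha,\beta)$ with $\Psi-M=o(n)$ along every sequence of such instances with $n\to\infty$.

Fix an integer $H\ge\max(6,1/\varepsilon)$. Given positive integers $y_1,y_2$, put $u=y_1$ and $v=y_2+Hy_1$. Then $\gcd(u,v)=\gcd(y_1,y_2)$, $v\ge7$ and $u/v<\min(1,\varepsilon)$. For a multiple $m$ of $2v$ with $m\ge4000v^2$, take
$$p=1,\quad q=2,\quad d=2v,\quad z_0=\Big(2+\frac uv\Big)m,\quad n_3=z_0+3v,\quad\beta=mz_0+\frac{3m}{2v}.$$
The tuple is admissible, since $0\le n_3m-\beta\le3vm\le n_3d$. For large $m$, its class sizes lie in the stated range.

We have $\Pi\ge mz_0$, and so $2(\beta-\Pi)\le3m/v<m/2=K$. Proposition 4.2 gives $M=2\Pi$.

Write $x=m-e$ and $z=z_0+f$. A pair attaining $\Pi$ satisfies $xz\ge mz_0$, which forces $f\ge0$ and $e\le3vm/n_3$. It therefore suffices to consider
$$0\le e\le2v,\qquad0\le f\le3v,$$
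a range that does not depend on $m$. With $g=(2v+u)e-vf$, we have
$$\beta-xz=\frac mv\Big(g+\frac32\Big)+ef.$$
For large $m$, the constraint $xz\le\beta$ is thus equivalent to $g\ge-1$.

The value $g=0$ is always attained, and every value of $g$ is divisible by $\gcd(u,v)$. If $\gcd(u,v)=1$, then $g=-1$ is attained too: choose $0\le e<v$ with $ue\equiv-1\pmod v$, and put $f=2e+(ue+1)/v\le3v$. Hence, along $m=h!$,
$$\lim\frac{v(2\beta-\Psi)}m=\lim\frac{v(2\beta-M)}m=\begin{cases}1,&\text{if }\gcd(y_1,y_2)=1,\\3,&\text{otherwise.}\end{cases}$$
The expression $v(2\beta-\Psi)/m$ is a closed form in $(y_1,y_2,m)$. By Proposition 6.2(2), its limit is a closed form in $(y_1,y_2)$ that decides coprimality. This contradicts [8]. □

## 7. Practical considerations

The hardness results measure the input by the number of digits of the class sizes and pair counts. This is the relevant measure for a formula in these summary statistics. If the $N$ data objects are listed explicitly, three-class representability can be decided in time polynomial in $N$. The three letter counts and three pair counts of a prefix determine those of its one-letter extensions, so dynamic programming over $O(N^9)$ states suffices.

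For statistical purposes, Proposition 3.2 supports the proposal in [13] to test a limiting condition, provided that $C_{\mathbf D}$ replaces the conjunctor used there. By Proposition 6.4, no closed-form finite-sample correction improves the order of the worst-case error on nearly balanced samples.

The results also apply outside ROC analysis. In other terminology, Proposition 5.3 says that it is NP-complete to decide whether three dice without ties exist with prescribed numbers of faces and pairwise wins, given in binary. Equivalently, the realization problem of [6] is NP-complete already over three letters. Three is the smallest possible number, since for two classes every count between $0$ and $n_1n_2$ is attained.

## 8. Conclusion

The pairwise winning probabilities of three independent random variables obey an elementary description, but fixing the sample sizes makes exact representability NP-complete. The reason is that three pair counts can force an extremal ranking to encode an integer product. The same construction rules out an exact closed form, even for equal classes, and shows that $1/n$ is the optimal order of closed-form accuracy for nearly equal classes.

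Two questions remain open. For exactly equal class sizes we have not proved NP-hardness, and a formula involving square roots is not excluded. For nearly equal sizes, polynomial-time algorithms achieve error $O(1/n)$ and, unless P = NP, cannot achieve $n^{-6/5-\varepsilon}$. We do not know the optimal exponent.

## References

[1] O.V. Demler, I.A. Demler, Non-transitivity of the win ratio and the area under the receiver operating characteristics curve (AUC): a case for evaluating the strength of stochastic comparisons, arXiv:2309.01791, 2023.

[2] B. De Schuymer, H. De Meyer, B. De Baets, S. Jenei, On the cycle-transitivity of the dice model, Theory and Decision 54 (2003) 261–285.

[3] F. Eisenbrand, G. Shmonin, Carathéodory bounds for integer cones, Operations Research Letters 34 (2006) 564–568.

[4] S.Z. Fazekas, X. Huang, R. Mercaş, Subsequence analysis problems for binary Parikh matrices, arXiv:2610.06717, 2026.

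[5] M. Lejeune, M. Rigo, M. Rosenfeld, On the binomial equivalence classes of finite words, arXiv:2001.11732, 2020.

[6] M. Lohrey, A. Thumm, Word length and diameter in permutation groups, arXiv:2609.26307, 2026.

[7] K.L. Manders, L. Adleman, NP-complete decision problems for binary quadratics, Journal of Computer and System Sciences 16 (1978) 168–184.

[8] Y. Mansour, B. Schieber, P. Tiwari, A lower bound for integer greatest common divisor computations, Journal of the ACM 38 (1991) 453–471.

[9] Y. Mansour, B. Schieber, P. Tiwari, Lower bounds for computations with the floor operation, SIAM Journal on Computing 20 (1991) 315–327.

[10] R. Suck, Independent random utility representations, Mathematical Social Sciences 43 (2002) 371–389.

[11] S. Trybuła, On the paradox of three random variables, Zastosowania Matematyki 5 (1961) 321–332.

[12] W. Waegeman, B. De Baets, A transitivity analysis of bipartite rankings in pairwise multi-class classification, Information Sciences 180 (2010) 4099–4117.

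[13] W. Waegeman, B. De Baets, On the ERA ranking representability of pairwise bipartite ranking functions, Artificial Intelligence 175 (2011) 1223–1250.
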